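\documentclass[reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\def\R{\mathbb R}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cconv}{\overline{conv}}
\DeclareMathOperator{\aff}{aff}

\begin{document}

\title[A Sharp Dimension Criterion for String-Averaging]{A Sharp Dimension Criterion for String-Averaging with Infinitely Many Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A string-averaging algorithm looks for a common point of closed convex sets in $\R^n$ by composing and averaging their projections. With infinitely many sets it may diverge, even when every set receives infinite total weight. Kong, Pajoohesh and Herman proved that it converges for all weights in two cases: when the intersection $F$ has dimension $n$, and when there are no \emph{singular} points, that is, points approached by sets that do not contain them. We show that these are the extreme cases of one theorem: it is enough that the singular points have zero Hausdorff measure in dimension $\dim F+2$. The exponent is sharp, and we determine exactly which sets of singular points can be tolerated. Summable perturbations and nested averages are allowed. We also give necessary and sufficient conditions for an individual collection of sets. In particular, if the strings have bounded length or the constraints are linear, then all weights give convergence exactly when all sequences of single projections converge. An example in $\R^5$ shows that this equivalence can fail otherwise.
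\end{abstract}

\maketitle

\section{Introduction}

In a \emph{convex feasibility problem} one is given closed convex sets that have a common point, and one wants to approximate such a point. A \emph{string-averaging} method \cite{CEH01} applies several finite sequences of projections to the current iterate and takes a weighted average of the results. We study these methods for countably many sets. Such collections arise when measurements keep arriving, as in the source localization problem of \cite{BlHe06}.

For finitely many sets in $\R^n$, it suffices that each set receive infinite total weight. For strings of length one this is due to Aharoni and Censor \cite{AhCe89}. For infinitely many sets it is false, by an example of Combettes \cite[Example 4.1]{Comb97}. Kong, Pajoohesh and Herman \cite{KPH19} found two hypotheses on the sets, each of which restores convergence for arbitrary strings and weights. Our aim is to replace these hypotheses with an optimal one.

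The later work known to us mainly enlarges the class of spaces or operators, or studies particular orders of projection. Zaslavski \cite{Zasl25} extends results of \cite{KPH19} to quasi-nonexpansive operators in normed spaces.\footnote{This description is based on the published abstract of \cite{Zasl25}.} Barshad and Censor \cite{BaCe26} treat the modular procedure of Reich and Zalas \cite{ReZa16} for infinitely many operators in Hilbert space, with weights bounded away from zero and each index recurring with bounded gaps. Eskandari and Moslehian \cite{EsMo26} treat countably many subspaces under periodicity assumptions on the order. Closer to our subject is a theorem of Bauschke, Dao and Moursi \cite[Thm.~2.8]{BDM15}: a sequence in $\R^n$ whose steps tend to zero converges if it is Fej\'er monotone with respect to a convex set of codimension one. We borrow their idea of trapping the cluster points in a connected subset of a sphere. In our setting the codimension is arbitrary, and the steps need not tend to zero.

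\subsection{Notation and Definitions}

Let $C_1,C_2,\dots$ be closed convex subsets of $\R^n$ whose intersection $F$ is nonempty. We write $d(x,C)$ for the distance from $x$ to $C$, $P_C$ for the projection on a closed convex set $C$, and $P_i$ for $P_{C_i}$. We use the standard inequality \cite[Ch.~4]{BaCo17}
\begin{equation}\label{firm}
\|P_Cx-P_Cy\|^2+\|(P_Cx-P_Cy)-(x-y)\|^2\le\|x-y\|^2
\end{equation}
and its special case
\begin{equation}\label{fejer}
\|P_Cx-z\|^2\le\|x-z\|^2-d(x,C)^2\qquad\text{for }z\in C.
\end{equation}

For a finite sequence of indices $\iota=(\iota_1,\dots,\iota_m)$, the operator $P[\iota]=P_{\iota_m}\cdots P_{\iota_1}$ is a \emph{string operator} of \emph{length} $m$. Following \cite{ReZa16}, we also allow nesting: a \emph{modular operator} is a finite expression built from the identity $I$ and the $P_i$ by compositions and convex combinations. Modular operators are nonexpansive and fix $F$ pointwise. The \emph{weight} $\omega_j$ of an index $j$ in such an expression is defined by $\omega_j(P_j)=1$, by $\omega_j(I)=\omega_j(P_i)=0$ for $i\ne j$, and by
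\[
1-\omega_j(T_2T_1)=(1-\omega_j(T_2))(1-\omega_j(T_1)),\qquad
\omega_j\Bigl(\sum_l w_lT_l\Bigr)=\sum_l w_l\,\omega_j(T_l).
\]

A \emph{run} is a sequence
\[
x^{k+1}=T_kx^k+v^k\qquad(k\ge0),
\]
where $x^0\in\R^n$, the $T_k$ are modular operators, and $\sum_k\|v^k\|<\infty$. It is a \emph{string-averaging run} if each $T_k$ is a finite convex combination $\sum_\iota w^k(\iota)P[\iota]$. In that case $\omega_j(T_k)$ is the sum of $w^k(\iota)$ over those $\iota$ that contain $j$. A run is \emph{sequential} if each $T_k$ is one of the $P_i$ and each $v^k$ is zero.

An index $j$ is \emph{persistent} if $\sum_k\omega_j(T_k)=\infty$, and a run is \emph{fair} if all indices are persistent. A run \emph{succeeds} if it converges and its limit lies in $C_j$ for every persistent $j$. So a fair run succeeds exactly when it converges to a point of $F$.

The \emph{singular set} of the collection is
\[
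S=\bigl\{p\in\R^n\bigm|\inf\{d(p,C_i)\mid p\notin C_i\}=0\bigr\},
\]
where $\inf\emptyset=\infty$. The condition called UASC in \cite{KPH19} says that $S=\emptyset$.

A \emph{level continuum} for $F$ is a compact connected set $\Omega$, with more than one point, on which $\|\cdot-c\|$ is constant for each $c\in F$. Put $J(p)=\cconv(F\cup\{p\})$. The \emph{fan} of a level continuum $\Omega$ is the set $\bigcup_{p\in\Omega}J(p)\setminus F$. For example, if $F=\{0\}\subset\R^2$, then the fans are the closed circular sectors and discs centered at $0$, with $0$ removed.

\subsection{Outline of the Main Results}

In this terminology, Theorems 2.1, 4.1 and 5.1(1) of \cite{KPH19} say that every string-averaging run succeeds if $\dim F=n$ or $S=\emptyset$. Our first convergence theorem, which is the main result, says that every run succeeds if
\begin{equation}\label{dimcond}
\mathcal H^{\dim F+2}(S)=0,
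\end{equation}
where $\mathcal H^s$ is $s$-dimensional Hausdorff measure. This holds if $S=\emptyset$, and it holds for every $S$ if $\dim F\ge n-1$. More generally, it is enough that $S$ contain no fan. No fan can be tolerated: for every $F$ and every fan we construct a collection, singular only within that fan, that has a divergent fair sequential run.

The other two theorems give exact conditions for an individual collection. The second says that all runs succeed if and only if the closed convex sets invariant under all the $P_i$ separate points. The third says that, for strings of bounded length and for linear constraints, only sequential runs need to be tested. We show by example that averages of long strings can diverge even though every sequential run converges.

\section{First Convergence Theorem}

Call a point $p$ \emph{anchored} if there are $c\in F$ and $\epsilon\in(0,1]$ such that every $C_i$ with $d(p,C_i)<\epsilon$ contains $c+\epsilon(p-c)$.

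\begin{theorem}[First Convergence Theorem]\label{first}
Each of the following statements implies the next.
\begin{enumerate}
\item[(a)] $\mathcal H^{\dim F+2}(S)=0$.
\item[(b)] $S$ contains no fan.
\item[(c)] Every level continuum contains an anchored point.
\item[(d)] Every run succeeds.
\end{enumerate}
\end{theorem}

The proof is completed in sec.~\ref{sec-proof1}. We first give examples and show that the theorem is sharp.

\subsection{Examples}

\subsubsection*{Example 1}
Let $C_i\subset\R^2$ be the line through $0$ with slope $1/i$. Then $F=\{0\}$ and $S$ is the horizontal axis with $0$ removed. Neither hypothesis of \cite{KPH19} holds, but (a) does. More generally, (b) holds for any sequence of distinct lines through $0$ in $\R^n$ whose unit vectors form a set with totally disconnected closure.

\subsubsection*{Example 2}
Let the $C_i$ be closed balls with bounded radii, let $c\in F$, and let $p\ne c$. If $C_i$ has center $o$ and radius $r$, and $d(p,C_i)<\epsilon$, then
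\[
\|c+\epsilon(p-c)-o\|^2\le(1-\epsilon)r^2+\epsilon(r+\epsilon)^2-\epsilon(1-\epsilon)\|p-c\|^2 .
\]
For small $\epsilon$ the right side is at most $r^2$, uniformly in $i$. So (c) holds and every run succeeds. Here $F$ may be a single point while $S$ has interior points.

\subsection{Counterexamples When $S$ May Contain a Fan}

\begin{prop}\label{sharp}
Let $F\subseteq\R^n$ be nonempty, closed and convex, and let $\Omega$ be a level continuum for $F$. Then there is a collection with intersection $F$ whose singular set lies in the fan of $\Omega$ and which has a divergent fair sequential run.
\end{prop}

Together with Theorem~\ref{first}, this gives:

\begin{corollary}
Let $F$ be as above and let $Z\subseteq\R^n$. The following are equivalent.
\begin{enumerate}
\item $Z$ contains no fan.
\item Every run succeeds, for every collection with intersection $F$ and $S\subseteq Z$.
\item Every fair sequential run converges, for every such collection.\qed
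\end{enumerate}
\end{corollary}

If $F$ is compact and $\dim F\le n-2$, we may take $\Omega$ to be a short circular arc. Its fan lies in a Lipschitz image of $F\times[0,1]\times\Omega$. So \eqref{dimcond} cannot be weakened to $\mathcal H^{\dim F+2}(S)<\eta$ for any $\eta>0$, and the exponent cannot be raised.

To prove the proposition we need some elementary geometry. Suppose each point of a nonempty set $A$ is equidistant from $q$ and $q'$. The function $\|q-\cdot\|^2-\|q'-\cdot\|^2$ is affine, so it vanishes on $\aff A$. Hence $q$ and $q'$ have the same projection on $\aff A$ and the same distance from it. Given a level continuum $\Omega$, we may therefore translate so that
\begin{equation}\label{normal}
V=\aff F\ \text{ is a linear subspace},\qquad \Omega\subseteq\Sigma=\{x\in V^\perp\mid\|x\|=R\},\qquad R>0.
\end{equation}
Then
\begin{equation}\label{join}
J(p)\subseteq V+[0,1]p\quad\text{and}\quad J(p)\cap V=F\qquad\text{for }p\in\Omega.
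\end{equation}
The equality holds because $(1-\lambda_l)c_l+\lambda_lp\to z\in V$, with $c_l\in F$, forces $\lambda_l\to0$ and $c_l\to z$.

We will often use the fact that errors at most add up when nonexpansive operators are composed. The next lemma is the slow rotation used in \cite[Example 4.1]{Comb97} and \cite[sec.~2.1]{KPH19}.

\begin{lemma}\label{arc}
Let $\Gamma$ be a circular arc on which the distance to each point of a nonempty set $A$ is constant, and let $\eta>0$. Then projections on finitely many of the sets $\cconv(A\cup\{q\})$, $q\in\Gamma$, carry either end of $\Gamma$ to within $\eta$ of the other.
\end{lemma}

\begin{proof}
The points of $\Gamma$ have a common projection on $\aff A$ and a common distance $\varrho>0$ from it. Let $q,q'\in\Gamma$, $C=\cconv(A\cup\{q'\})$ and $L=\aff C$. Then $\|P_Lq-q'\|=\|q-q'\|^2/(2\varrho)$. Since $P_C=P_CP_L$ and $q'\in C$, this number bounds $\|P_Cq-q'\|$. Cutting $\Gamma$ into $N$ equal parts therefore gives total error $O(1/N)$.
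\end{proof}

\begin{lemma}\label{realize}
Let $\mathcal T$ be a set of modular operators that contains every $P_i$, and let $\Omega$ be a set with at least two points. Suppose that for all distinct $p,q\in\Omega$, compositions of members of $\mathcal T$ map $p$ arbitrarily close to $q$. Then there is a divergent run, with all $T_k\in\mathcal T$ and all $v^k=0$, in which $j$ is persistent whenever $C_j$ meets $\Omega$.
\end{lemma}

\begin{proof}
Fix distinct $p,q\in\Omega$. Choose $a_0,a_1,\ldots\in\Omega$ so that $p$ and $q$ occur infinitely often and, for each $C_j$ that meets $\Omega$, infinitely many terms are reserved for $j$ and lie in $C_j$. Choose compositions $U_l$, possibly empty, with $\sum_l\|U_la_l-a_{l+1}\|<\|p-q\|/3$. Starting from $a_0$, apply the factors of $U_0,U_1,\dots$ one at a time, and insert $P_j$ before $U_l$ when $a_l$ is reserved for $j$. Since $P_j$ then fixes $a_l$, the run passes within $\|p-q\|/3$ of each $a_l$ in turn.
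\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Assume \eqref{normal}. For $s\ge1$ let $r_s=2^{-s}R$, and let $N_s\subseteq\Omega$ be a finite set such that every point of $\Omega$ is at geodesic distance less than $r_s/2$ from $N_s$. We construct a finite family $\mathcal C_s$ of closed convex sets such that:
\begin{enumerate}
\item[(i)] each member contains $F$, meets $\Omega$, and lies within distance $r_s$ of $J(a)$ for some $a\in\Omega$;
\item[(ii)] projections on the members carry any point of $\Omega$ to within $4r_s$ of any other.
\end{enumerate}

If $\Sigma$ is a circle, join every two points of $N_s$ by an arc in $\Omega$, and apply Lemma~\ref{arc} with $A=F$ and $\eta=r_s$.

Suppose $\dim\Sigma\ge2$. For $a\in N_s$ let $\Gamma(a)$ consist of the points of $\Sigma$ at geodesic distance $r_s$ from $a$. This is a Euclidean sphere of positive dimension. If $a'\in N_s$ is at geodesic distance less than $r_s$ from $a$, then $\Gamma(a)$ has a point at distance at most $r_s$ from $a'$ and one at distance at least $r_s$, so it meets $\Gamma(a')$. Mark one point in each nonempty set $\Gamma(a)\cap\Gamma(a')$, allowing $a=a'$. For each $a$, join every two marked points of $\Gamma(a)$ by a circular arc in $\Gamma(a)$, and apply Lemma~\ref{arc} with $A=F\cup\{a\}$ and $\eta=r_s/|N_s|$. The resulting sets satisfy (i). As $\Omega$ is connected, any two points of $N_s$ are linked by a chain of distinct points of $N_s$ with geodesic steps less than $r_s$. Following the corresponding arcs costs at most $r_s$, and each end costs at most $3r_s/2$. This gives (ii).

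Our collection consists of the members of all the $\mathcal C_s$, together with $J(p)$ and $J(p')$ for two distinct points $p,p'\in\Omega$. Its intersection is $F$ by \eqref{join}. Lemma~\ref{realize} gives a divergent fair sequential run. Finally, let $x\in S$. Then $x\notin F$, and $x$ is approached by infinitely many distinct members of the collection. By (i), $d(x,J(a_l))\to0$ for some $a_l\in\Omega$, and we may assume $a_l\to a\in\Omega$. As $J(a_l)$ lies within $\|a_l-a\|$ of $J(a)$, we get $x\in J(a)$.
\end{proof}

\subsection{Preliminary Results}

Nothing is assumed about $S$ in this subsection. Let $K(x)$ be the closure of $\{Tx\mid T\text{ modular}\}$. It is compact, and it is the smallest closed convex set that contains $x$ and is mapped into itself by every $P_i$. Consequently:
\begin{enumerate}
\item[K1.] If $y\in K(x)$ then $K(y)\subseteq K(x)$.
\item[K2.] The Hausdorff distance between $K(x)$ and $K(y)$ is at most $\|x-y\|$.
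\item[K3.] If $U:\R^n\to\R$ is convex and $U\circ P_i\le U$ for all $i$, then $U\le U(x)$ on $K(x)$.
\end{enumerate}
We call $\{y\mid K(y)=K(x)\}$ the \emph{cell} of $x$.

Fix $c_0\in F$ and a dense sequence $(a_l)$ in $\R^n$, and define
\[
W(x)=\|x-c_0\|^2+\sum_{l=1}^\infty\frac{d(x,K(a_l))}{2^l(1+\|a_l\|)},\qquad\Delta(T,x)=W(x)-W(Tx).
\]
The series defines a convex Lipschitz function. The function $W$ plays the role of a complete Lyapunov function in the sense of Conley \cite{Conl78}, and its convexity lets us handle averages.

\begin{lemma}\label{W}
Let $x\in\R^n$.
\begin{enumerate}
\item If $y\in K(x)$ then $W(y)\le W(x)$, with equality exactly when $K(y)=K(x)$.
\item $\Delta(P_i,x)\ge d(x,C_i)^2$.
\item If $T=\sum_lw_lT_l$ is a convex combination of modular operators, then
\[
\Delta(T,x)\ge\sum_lw_l\bigl(\Delta(T_l,x)+\|T_lx-Tx\|^2\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
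Each $P_i$ is nonexpansive and maps $K(a_l)$ into itself, so it does not increase $d(\cdot,K(a_l))$. With \eqref{fejer} this gives (2). By K3, no term of $W$ is larger at $y\in K(x)$ than at $x$. If $W(y)=W(x)$, then $d(x,K(a_l))=d(y,K(a_l))$ for all $l$. Letting $a_l\to y$ and using K2, we get $x\in K(y)$, so $K(x)=K(y)$. The converse follows by symmetry, which proves (1). Assertion (3) holds with equality for the first term of $W$, and the rest of $W$ is convex.
\end{proof}

\begin{lemma}\label{chain}
For every modular $T$ and every $x$ there are points $x=y_0,\dots,y_m=Tx$ in $K(x)$ with $W(y_l)\ge W(Tx)$ and $\|y_l-y_{l-1}\|^2\le\Delta(T,x)$ for all $l$.
\end{lemma}

\begin{proof}
We use induction on the expression $T$. The case $T=I$ is trivial, and the case $T=P_i$ is Lemma~\ref{W}(2). For $T=T_2T_1$, follow the chain for $(T_1,x)$ by the chain for $(T_2,T_1x)$. For a convex combination, Lemma~\ref{W}(3) gives an $l$ with $\Delta(T_l,x)+\|T_lx-Tx\|^2\le\Delta(T,x)$, and we append $Tx$ to the chain for $(T_l,x)$.
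\end{proof}

\begin{lemma}\label{cells}
Every cell is a single point or a level continuum.
\end{lemma}

\begin{proof}
For any $p$ in a cell $\Omega$ we have $\Omega=\{y\in K(p)\mid W(y)\ge W(p)\}$, so $\Omega$ is compact. By K3, the distance to each $c\in F$ is constant on $\Omega$.

Suppose $\Omega$ is the union of two nonempty compact sets at distance $3\eta>0$. Take $p$ in the first and $q$ in the second. By compactness there is $\delta\in(0,\eta^2)$ such that $d(y,\Omega)<\eta$ whenever $y\in K(p)$ and $W(y)\ge W(p)-\delta$. Since $q\in K(p)$ and $W(q)=W(p)$, some modular $T$ satisfies $\|Tp-q\|<\eta$ and $\Delta(T,p)\le\delta$. The chain of Lemma~\ref{chain} has steps shorter than $\eta$ and stays within $\eta$ of $\Omega$. It begins near the first set and ends near the second, which is impossible.
\end{proof}

The next proof uses an observation from \cite[sec.~4]{KPH19}: near a given point, projecting on a set that keeps away from that point reduces $\|\cdot-c\|^2$ by a fixed amount.

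\begin{lemma}\label{anchor}
If $p$ is anchored, then its cell is $\{p\}$.
\end{lemma}

\begin{proof}
Take $c$ and $\epsilon$ as in the definition, and let $z=c+\epsilon(p-c)$. Choose a smooth $\phi:[0,\infty)\to[0,\infty)$ with $0\le\phi'\le1$ that vanishes exactly at $0$ and is constant on $[\epsilon^2/4,\infty)$. Put $g(x)=\phi(\|x-p\|^2)$. Given $i$ and $x$, let $\delta=\|x-c\|^2-\|P_ix-c\|^2\ge0$. We claim that
\begin{equation}\label{gclaim}
g(P_ix)-g(x)\le\delta/\epsilon .
\end{equation}

Suppose $z\in C_i$. Then $P_i$ does not increase the function
\[
\|\cdot-z\|^2=\epsilon\|\cdot-p\|^2+(1-\epsilon)\|\cdot-c\|^2-\epsilon(1-\epsilon)\|p-c\|^2 .
\]
Hence $\|P_ix-p\|^2-\|x-p\|^2\le\delta/\epsilon$, and \eqref{gclaim} follows. Suppose instead that $z\notin C_i$, so that $d(p,C_i)\ge\epsilon$. If $\|x-p\|\ge\epsilon/2$, then $g(x)=\max g$. Otherwise $\delta\ge d(x,C_i)^2\ge\epsilon^2/4\ge\max g$. In both cases \eqref{gclaim} holds.

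The Hessian of $g$ is bounded, so $U=\|\cdot-c\|^2+\theta g$ is convex for some $\theta\in(0,\epsilon]$. By \eqref{gclaim}, $U\circ P_i\le U$ for all $i$. If $q$ is in the cell of $p$, then K3 gives $U(q)\le U(p)$ and $\|q-c\|=\|p-c\|$. So $g(q)=0$, and $q=p$.
\end{proof}

\begin{prop}\label{limit}
Every run is bounded and satisfies $\sum_k\Delta(T_k,x^k)<\infty$. Its cluster points lie in a single cell, and this cell meets $C_j$ for every persistent $j$.
\end{prop}

\begin{proof}
The run is bounded because $\|x^{k+1}-c_0\|\le\|x^k-c_0\|+\|v^k\|$. Since $W$ is Lipschitz on bounded sets, $W(x^{k+1})\le W(x^k)-\Delta(T_k,x^k)+A\|v^k\|$ for a constant $A$. As $W\ge0$, the series converges.

For $l\ge k$ we have $d(x^l,K(x^k))\le\sum_{i\ge k}\|v^i\|$. By K2, any two cluster points $p$ and $q$ therefore satisfy $q\in K(p)$. So all cluster points lie in one cell $\Omega$.

Suppose $C_j\cap\Omega=\emptyset$. We claim there is $\delta>0$ such that, for all large $k$,
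\begin{equation}\label{gap}
y\in K(x^k)\ \text{ and }\ W(y)>W(x^k)-\delta\quad\Longrightarrow\quad d(y,C_j)^2\ge\delta .
\end{equation}
Otherwise, passing to convergent subsequences and using K2, we would find $p\in\Omega$ and $y\in K(p)\cap C_j$ with $W(y)\ge W(p)$. Then $y\in\Omega$ by Lemma~\ref{W}(1), a contradiction.

Fix such a $k$, and define a convex function on $K(x^k)$ by
\[
b(y)=\max\{0,\ W(y)-W(x^k)+\delta\}.
\]
No $P_i$ increases $b$. Also $b\le\delta$, so \eqref{gap} and Lemma~\ref{W}(2) give $b\circ P_j=0$. Thus the inequality
\[
b\circ T\le(1-\omega_j(T))\,b\qquad\text{on }K(x^k)
\]
holds for $I$ and for every $P_i$. It is preserved by compositions and, as $b$ is convex, by convex combinations. So it holds for $T_k$. Evaluating at $x^k$ gives $\Delta(T_k,x^k)\ge\delta\,\omega_j(T_k)$. Hence $j$ is not persistent.
\end{proof}

\subsection{Proof of the First Convergence Theorem}\label{sec-proof1}

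(a)$\Rightarrow$(b). Let $\Omega$ be a level continuum, and assume \eqref{normal}. Choose $e\in V^\perp$ such that $\{p\cdot e\mid p\in\Omega\}$ is a nondegenerate interval. The Lipschitz map $x\mapsto(P_Vx,\,d(x,V),\,x\cdot e)$ sends $(1-\lambda)c+\lambda p$ to $((1-\lambda)c,\,\lambda R,\,\lambda\,p\cdot e)$. As $c$, $\lambda$ and $p$ range over $F$, $(0,1)$ and $\Omega$, these images cover a nonempty open subset of $V\times\R^2$. So the fan of $\Omega$ has positive $\mathcal H^{\dim F+2}$ measure, and cannot lie in $S$.

(b)$\Rightarrow$(c). Let $\Omega$ be a level continuum, and again assume \eqref{normal}. By (b) there are $p\in\Omega$ and $z\in J(p)\setminus F$ with $z\notin S$. Choose $\eta>0$ such that $d(z,C_i)<\eta$ implies $z\in C_i$. The function $d(\cdot,C_i)$ is convex and vanishes on $F$, so $d(z,C_i)\le d(p,C_i)$. Thus every $C_i$ with $d(p,C_i)<\eta$ contains $\conv(F\cup\{z\})$.

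Take $c$ in the relative interior of $F$. By \eqref{join}, $z=c+\lambda(p-c)+u$ with $\lambda\in(0,1]$ and $u\in V$. For small $\tau>0$ we have $\tau\lambda\le\eta$ and $c'=c-\tau u/(1-\tau)\in F$. Since $\tau z+(1-\tau)c'=c+\tau\lambda(p-c)$, the point $p$ is anchored with $\epsilon=\tau\lambda$.

(c)$\Rightarrow$(d). By Lemmas~\ref{cells} and~\ref{anchor}, every cell is a single point. So every run succeeds, by Proposition~\ref{limit}.\qed

\section{Second Convergence Theorem}

The same tools give an exact condition for an individual collection.

\begin{theorem}[Second Convergence Theorem]\label{second}\
\begin{enumerate}
\item Every run succeeds if and only if, for any two distinct points, some closed convex set that is mapped into itself by every $P_i$ contains exactly one of them.
\item Every fair run converges to a point of $F$ if and only if no cell with more than one point meets all the sets $C_j$.
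\end{enumerate}
\end{theorem}

\begin{proof}
The condition in (1) says that all cells are single points. In both parts, sufficiency follows from Proposition~\ref{limit}. For necessity, apply Lemma~\ref{realize} to a cell that violates the condition, with $\mathcal T$ the set of all modular operators.
\end{proof}

\section{Third Convergence Theorem}

If all string-averaging runs succeed, then in particular all sequential runs converge. We now show that this necessary condition is often sufficient. By a \emph{linear constraint} we mean an affine subspace, a closed half-space, or the closed slab between two parallel hyperplanes.

\begin{theorem}[Third Convergence Theorem]\label{third}
Suppose every sequential run converges. Then:
\begin{enumerate}
\item Every string-averaging run whose strings have bounded length succeeds.
\item If every $C_i$ is a linear constraint, then every run succeeds.
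\end{enumerate}
The theorem remains true if the hypothesis and both conclusions are restricted to fair runs.
\end{theorem}

\subsection{Proof of the Third Convergence Theorem}

(1) Let $(x^k)$ be a string-averaging run with lengths at most $m$. We follow it with a random sequential run. Choose independent random operators $U_k$, where $U_k=P[\iota]$ with probability $w^k(\iota)$. Put $\xi_k=U_kx^k-T_kx^k$ and $\sigma_k=\mathbb E\|\xi_k\|^2$. Then $\mathbb E\xi_k=0$, and $\sum_k\sigma_k<\infty$ by Lemma~\ref{W}(3) and Proposition~\ref{limit}.

For a fixed point $y$, let $e=y-x^k$ and $e'=U_ky-U_kx^k$. Summing \eqref{firm} along the string and using the Cauchy--Schwarz inequality gives $\|e'\|^2\le\|e\|^2-\|e'-e\|^2/m$. Also $2(e'-e)\cdot\xi_k\le\|e'-e\|^2/m+m\|\xi_k\|^2$. Hence
\begin{equation}\label{shadow}
\mathbb E\|U_ky-T_kx^k\|^2=\mathbb E\bigl(\|e'\|^2+2(e'-e)\cdot\xi_k+\|\xi_k\|^2\bigr)\le\|e\|^2+(m+1)\sigma_k .
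\end{equation}

Fix $k_0$, and let $y^{k_0}=x^{k_0}$ and $y^{k+1}=U_ky^k$ for $k\ge k_0$. Put $\delta_k=(\mathbb E\|y^k-x^k\|^2)^{1/2}$. As $U_k$ is independent of $y^k$, \eqref{shadow} gives $\delta_{k+1}\le(\delta_k^2+(m+1)\sigma_k)^{1/2}+\|v^k\|$. By induction,
\[
\delta_k\le\Bigl((m+1)\sum_{l=k_0}^{k-1}\sigma_l\Bigr)^{1/2}+\sum_{l=k_0}^{k-1}\|v^l\|.
\]
So $\eta(k_0)=\sup_{k\ge k_0}\delta_k$ tends to $0$ as $k_0\to\infty$.

Applying the factors of $U_{k_0},U_{k_0+1},\dots$ one at a time gives a sequential run that has $(y^k)$ as a subsequence. By the second Borel--Cantelli lemma, it almost surely uses every persistent index of $(x^k)$ infinitely often. In particular, it is almost surely fair if $(x^k)$ is fair. By hypothesis it almost surely converges, and its limit $Y$ lies in $C_j$ for every persistent $j$. The $y^k$ are uniformly bounded, so $\mathbb Ey^k\to\mathbb EY$, and $\mathbb EY$ lies in the same closed convex sets. Moreover, $\limsup_k\|x^k-\mathbb EY\|\le\eta(k_0)$. Letting $k_0\to\infty$, we see that $(x^k)$ is a Cauchy sequence whose limit lies in all these sets.

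(2) Let $O$ be the closure of the set consisting of $p$ and all the points $P[\iota]p$. It is compact, and every $P_i$ maps it into itself. We show that $P_i$ also maps $\conv O$ into itself. This is clear if $P_i$ is affine. Otherwise let $x=\sum_l\mu_ly_l$ be a convex combination of points of $O$ that violates one of the inequalities $x\cdot u\le\beta$ defining $C_i$, where $\|u\|=1$. Replace each $y_l$ that violates this inequality by $P_iy_l$. We obtain $x-su\in\conv O$, where
\[
s=\sum_l\mu_l\max\{0,\,y_l\cdot u-\beta\}\ge x\cdot u-\beta .
\]
So $P_ix$ lies on the segment from $x$ to $x-su$, as required.

It follows that $K(p)=\conv O$. A point $q$ in the cell of $p$ is an extreme point of the ball with center $c_0$ and radius $\|p-c_0\|$. That ball contains $O$, so $q\in O$. Thus Lemma~\ref{realize}, with $\mathcal T=\{P_1,P_2,\dots\}$, applies to every cell with more than one point. It yields a divergent sequential run, which is fair if the cell meets every $C_j$. Both versions of (2) now follow from Theorem~\ref{second}.\qed

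\subsection{A Counterexample When the Strings Are Long}

\begin{prop}\label{long}
There is a sequence of compact convex sets in $\R^5$, with $F=\{0\}$, for which every sequential run converges but some unperturbed string-averaging run diverges. Each step of that run averages two strings with equal weights.
\end{prop}

The collection is built from blocks of four sets. Within a block, projections can move a point along a certain arc in essentially one direction only, while midpoints of long strings can move it back. The use of alternating projections to follow a prescribed curve goes back to Hundal \cite{Hund04}; see also \cite{BMR04}.

Fix $\alpha\in(0,1/16]$. Write points of $\R^3$ as $z=(r,h,a)$, and put
\[
Q=\{z\mid0\le a\le\alpha h,\ h\le r\},\qquad D=\{z\in Q\mid\|z\|\le2\}.
\]
For $r>0$ let $y=h/r$ and $b=a/(\alpha r)$. On $Q\setminus\{0\}$ we have $0\le b\le y\le1$. Let $p$ and $q$ be the unit vectors in $Q$ with $a=0$ and with $y=1/4$ and $y=3/4$, respectively.

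\begin{lemma}\label{block}
There are a function $\Phi$ on $Q\setminus\{0\}$ and four compact convex subsets of $D\times[0,\alpha]$, one of which is $L=D\times\{0\}$, with the following properties.
\begin{enumerate}
\item Each set contains $0$ and has a point above every point of $D$. Also $|\Phi-y|\le\alpha$.
\item Let $x'=(z',s')$ be the projection of $x=(z,s)\in D\times[0,\alpha]$ on one of the sets. If $r,r'\ge r_0>0$ and $y'<1$, then $\Phi(z')\ge\Phi(z)-\|x'-x\|^2/r_0^2$.
\item Some composition of operators $\frac12(P[\iota]+P[\iota'])$ maps $(p,0)$ to within $\alpha$ of $(q,0)$, and another maps $(q,0)$ to within $\alpha$ of $(p,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The construction has positive parameters $\rho,a_0,\epsilon,M,N,\kappa$, chosen in this order. The parameters $M$ and $N$ are large, and the others are small.

\emph{The function $\Phi$.} For $r>0$ and $a\ge0$, let $t=t(z)$ be the unique solution $t\le y$ of
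\[
e^{-t/\rho}(y-t)=b .
\]
By the implicit function theorem, $t$ is smooth and extends smoothly across $a=0$. On $Q\setminus\{0\}$ we have $0\le t\le y$. With $\beta=\alpha e^{-t/\rho}$ and $\nu(t)=(\beta t,-\beta,1)$, the equation reads $\nu(t)\cdot z=0$. Hence
\begin{equation}\label{gradt}
\nabla t=-\frac{\nu}{\nu'\cdot z},\qquad\nu'=\frac\beta\rho(\rho-t,1,0),\qquad\nu'\cdot z=\frac{\beta r}\rho(y-t+\rho)>0 .
\end{equation}
Let $X(z)=\nu(t(z))$, a positive multiple of $-\nabla t$.

Starting from $z\in Q\setminus\{0\}$, follow $X$ backward for time $a$. This brings us to the plane $a=0$, and we let $\Phi(z)$ be the value of $y$ there. On the way $t$ increases, so $\beta$ and $\beta t$ stay in $[0,\alpha]$. Thus $r$ and $h$ change by at most $\alpha^2r$, and $|\Phi-y|\le\alpha$.

The function $\Phi$ is smooth and homogeneous of degree $0$, so its Hessian has norm at most $H/r^2$ for some constant $H$. Its gradient is orthogonal to $z$ and to $X$. The gradient is nonzero, because the flow is a local diffeomorphism between planes of constant $a$. So $\nabla\Phi$ is a nonzero multiple of
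\[
\xi=X\times z=\bigl(-\beta a-h,\ r-\beta ta,\ \beta(th+r)\bigr).
\]
The multiple is positive where $a=0$, hence on all of $Q\setminus\{0\}$. Note that
\begin{equation}\label{signs}
\xi_1\le0,\qquad\xi_3>0,\qquad\xi\cdot\nabla t=0,\qquad\xi\cdot\nabla y>0 .
\end{equation}

\emph{The sets.} Let $g(y)=e^{M(1-y)}$. For each of the three functions $u\in\{t,-t,-y\}$, define $f_u$ on $Q$ by
\[
f_u=r\exp(Nu+g(y)),\qquad f_u(0)=0 .
\]
By \eqref{signs}, $\xi\cdot\nabla f_u\le0$. We claim that $f_u$ is convex. Since the perspective of a convex function is convex, it suffices to show that $e^w$, where $w=Nu+g$, is convex on the triangle $0\le b\le y\le1$.

This is clear for $u=-y$. Let $u=\pm t$. The level sets of $t$ are straight, with direction $\tau=(1,e^{-t/\rho})$. Let $\mu$ be the value of the Hessian of $t$ on the pair $\tau,(0,1)$. In this basis the Hessian of $e^w$ is
\[
e^w\begin{pmatrix}g'^2+g''&\pm N(g't_b+\mu)\\ \pm N(g't_b+\mu)&N^2t_b^2\pm Nt_{bb}\end{pmatrix},
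\]
where subscripts denote partial derivatives. The matrix has a positive first entry, and its determinant is $N^2(g''t_b^2-2g't_b\mu-\mu^2)+O(N)$. On the triangle, $\mu$ is bounded and $t_b$ is bounded away from $0$. Since $g''=M^2g$, $g'=-Mg$ and $g\ge1$, the coefficient of $N^2$ is positive for large $M$. The claim follows for large $N$.

The four sets are $L$ and
\[
E_u=\{(z,s)\mid z\in D,\ \kappa f_u(z)\le s\le\alpha\},
\]
where $\kappa$ is so small that $\kappa f_u\le\alpha$ and $H\kappa^2\|\nabla f_u\|^2\le1$ on $D\setminus\{0\}$. Then (1) holds.

\emph{Proof of (2).} For $L$ we have $z'=z$. For $E_u$ we have $s'=\max\{s,\kappa f_u(z')\}$ and
\[
z-z'=(s'-s)\kappa\nabla f_u(z')+\zeta,
\]
where $\zeta$ is an outward normal to $D$ at $z'$. Taking the inner product with $z-z'$ gives $\|z-z'\|\le(s'-s)\kappa\|\nabla f_u(z')\|$, so $H\|z-z'\|^2\le\|x-x'\|^2$.

As $y'<1$, the vector $\zeta$ is a nonnegative combination of $(0,0,-1)$, of $z'$ and, if $a'=\alpha h'$, of $(0,-\alpha,1)=X(z')$. None of these has positive inner product with $\xi(z')$. Hence $\nabla\Phi(z')\cdot(z-z')\le0$, and Taylor's formula at $z'$ gives (2).

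\emph{Proof of (3).} Identify $L$ with $D$. In the interior of $D$, the map $P_LP_{E_u}$ sends $z$ to the solution of $z'=z-\kappa^2f_u(z')\nabla f_u(z')$. This is the implicit Euler scheme for the field $-f_u\nabla f_u$, with step $\kappa^2$. That field has the same oriented trajectories as $-\nabla f_u/(Nf_u)$, which tends to $-\nabla u$ locally uniformly as $N\to\infty$. So we have the following.

\smallskip\noindent$(*)$ Given finitely many compact forward trajectory arcs of $X$, $-X$ or $\nabla y$ in the interior of $D$, we can choose $N$ and then $\kappa$ so that string operators carry their initial points as close as we wish to their final points.\smallskip

Let $\tilde p=p+(0,0,a_0)$ and $\tilde q=q+(0,0,a_0)$, where $a_0\le\alpha/8$. The field $\nabla y=(-y,1,0)/r$ has a circular trajectory from $\tilde p$ to $\tilde q$ in the interior of $D$. So $(*)$ gives the first half of (3).

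For the second half let $\varphi_\epsilon$ be the flow of $X$. By \eqref{gradt}, locally uniformly in $z$,
\[
\frac{\varphi_\epsilon(z)+\varphi_{-\epsilon}(z)}2=z+\frac{\epsilon^2}2G(z)+O(\epsilon^3),\qquad
G=\frac{\|X\|^2}{r(y-t+\rho)}\,(t-\rho,-1,0).
\]
At points of $Q$ with $a=a_0$ and $r\ge1/2$ we have $0\le y-t\le2a_0e^{1/\rho}/\alpha\le\rho$, if $a_0$ is small. There $G$ is a positive multiple of a field within $2\rho$ of $(y,-1,0)$, and $(y,-1,0)$ traverses the above circular arc backward. So for small $\rho$ the trajectory of $G$ from $\tilde q$ comes within $\alpha/4$ of $\tilde p$ without leaving the interior of $D$.

The recursion $z_0=\tilde q$, $z_{l+1}=\frac12(\varphi_\epsilon(z_l)+\varphi_{-\epsilon}(z_l))$ is Euler's scheme for $G$ with step $\epsilon^2/2$, up to local errors $O(\epsilon^3)$. For small $\epsilon$ it comes within $\alpha/2$ of $\tilde p$ after finitely many steps, and all the arcs it uses lie in the interior of $D$. By $(*)$ we can replace these arcs by string operators with total error less than $\alpha/4$. Since $2a_0\le\alpha/4$, this proves (3).
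\end{proof}

\begin{proof}[Proof of Proposition \ref{long}]
For $j\ge1$ let $\theta_j=2^{-j}$. Block $j$ consists of the sets of Lemma~\ref{block} for $\alpha_j=\theta_j^4$, embedded isometrically in $\R^5$ by
\[
(r,h,a,s)\mapsto(r\cos\theta_j,\ r\sin\theta_j,\ h,\ a,\ s).
\]
The intersection of all the sets is $\{0\}$. The images of $(p,0)$ and $(q,0)$ converge to two distinct points as $j\to\infty$. By Lemma~\ref{block}(3), Lemma~\ref{realize} applies to this pair and gives the required divergent run.

Now let $(x^k)$ be a sequential run. For $k\ge1$, let $j_k$ be the block used to produce $x^k$, and let $r_k,h_k,y_k,\Phi_k$ be the values at $x^k$ of that block's functions. By \eqref{fejer}, $\sum_k\|x^{k+1}-x^k\|^2<\infty$ and $\|x^k\|$ decreases to some $R$. If $R=0$, the run converges. If $(j_k)$ is bounded, it converges by Theorem~\ref{first}, applied to finitely many sets. Assume that neither is the case.

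Put $r_0=R/4$. If $\alpha_{j_k}\le R/2$, then $r_k\ge r_0$. If in addition $j'=j_{k+1}$ differs from $j=j_k$, then with $\theta=\max\{\theta_j,\theta_{j'}\}$ we have
\begin{equation}\label{hop}
\|x^{k+1}-x^k\|\ge r_0\sin|\theta_j-\theta_{j'}|\ge r_0\theta/4 .
\end{equation}
So for each large $j_*$ the run passes only finitely often from a block beyond $j_*$ to one of the first $j_*$ blocks. Hence $j_k\to\infty$.

We next estimate the change in $\Phi_k$ at such a step. Let $B$ be the image in block $j'$ of the planar sector $(D\cap\{a=0\})\times\{0\}$. The projection of $x^k$ on the plane of $B$ has coordinates $(r_k\cos(\theta_j-\theta_{j'}),h_k)$. So $P_Bx^k$ is within $\theta^2$ of the point of $B$ with coordinates $(r_k,h_k)$. Each set $C$ of block $j'$ is at Hausdorff distance at most $3\alpha_{j'}$ from $B$. Adding the variational inequalities for $P_B$ and $P_C$ gives
\[
\|P_Cx^k-P_Bx^k\|^2\le3\alpha_{j'}\bigl(d(x^k,B)+d(x^k,C)\bigr)=O(\theta^4).
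\]
Thus $r_k$ and $h_k$ change by $O(\theta^2)$. So do $y_k$ and, by Lemma~\ref{block}(1), $\Phi_k$.

By this estimate, \eqref{hop} and Lemma~\ref{block}(2), there is a constant $A$ such that
\begin{equation}\label{mono}
\Phi_{k+1}\ge\Phi_k-A\|x^{k+1}-x^k\|^2\qquad\text{for all large $k$ with }y_{k+1}<1 .
\end{equation}
Suppose $\liminf y_k<\gamma<\gamma'<\limsup y_k$. Then there are arbitrarily large $k<l$ with $y_k\ge\gamma'$, $y_l\le\gamma$, and $y_i<\gamma'<1$ for $k<i\le l$. Summing \eqref{mono} gives $\Phi_l\ge\Phi_k-o(1)$, which contradicts $\Phi_k-y_k\to0$. So $(y_k)$ converges. The second, fourth and fifth coordinates of $x^k$ tend to $0$, and $r_k^2+h_k^2\to R^2$. Hence $(x^k)$ converges.
\end{proof}

\section{Discussion and Conclusion}

A run can fail only if the sets accumulate on a whole fan, and a fan has Hausdorff dimension at least $\dim F+2$. This accounts for both geometric hypotheses of \cite{KPH19}: if $\dim F=n$ there is no room for a fan, and if $S=\emptyset$ there is no accumulation. Conversely, every fan supports a counterexample. Since summable perturbations are allowed throughout, the convergence theorems also apply to superiorized algorithms, by the reduction in \cite[sec.~5]{KPH19}.

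Our theorems concern exact projections in $\R^n$ with unrestricted weights. They complement results that restrict the weights instead of the sets, such as \cite[Thm.~3.1]{KPH19} and those of \cite{BaCe26}. One question remains open. The separation condition of Theorem~\ref{second}(1) is necessary when nested averages are allowed, and for linear constraints it is necessary even for sequential runs. For general convex sets, we do not know whether it follows from the convergence of all string-averaging runs.

\end{document}
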